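\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\X}{{\bm{X}}}
\newcommand{\Y}{{\bm{Y}}}
\newcommand{\Z}{{\bm{Z}}}
\newcommand{\V}{{\bm{V}}}
\newcommand{\W}{{\bm{W}}}
\newcommand{\U}{{\bm{U}}}
\DeclareMathOperator{\vars}{vars}
\DeclareMathOperator{\supp}{supp}

\title{A Short Proof of the Compositional Atlas\\ for Algebraic Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many inference queries on sum-product circuits are built from three operators:
aggregation, product, and elementwise mapping. The main theorem of Wang, Mau\'a,
Van den Broeck and Choi (NeurIPS 2024) gives conditions under which these
operators are tractable over any commutative semiring, and lists the circuit
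properties that each one preserves. Its proof analyzes four algorithms and then
checks eleven preservation claims. In this paper, we derive the whole theorem,
with the same complexity bounds, from two constructions and one short lemma. We
arrange that every relevant output gate is a \emph{copy} of a single operand
gate, whose children keep their scopes and can only lose support. No such copy
can violate any of the properties in question.
\end{abstract}

\section{Introduction}

Circuits of sums and products represent Boolean functions, probability
distributions, and many other functions with values in a semiring. Structural
properties of a circuit determine which queries it answers efficiently
\cite{kcmap,vergari}. When a query consists of several operations, one also
needs to know which properties survive each of them. Marginal MAP, for example,
sums out some variables and then maximizes over the rest, and the second step
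relies on determinism of the circuit left by the first.

Wang, Mau\'a, Van den Broeck and Choi \cite{atlas} answer this question with
Table~\ref{tbl:atlas}, which is their Theorem~5. Their proof is the only one we
know. It proves four algorithms correct, and then examines their outputs in
eleven numbered cases, one for each preservation entry in the table.

To see how the cases can be merged, consider multiplying $a_1+a_2$ by $b_1+b_2$.
The usual algorithm creates a sum with the four children $a_ib_j$. This gate
occurs in neither operand, so its properties need an argument of their own.
Suppose that we expand only one sum at a time:
\[
 (a_1+a_2)\,b=a_1b+a_2b,\qquad a_ib=a_ib_1+a_ib_2 .
\]
Now each new gate is an old gate whose children have been multiplied by
something. Multiplication sends zero to zero, so children with disjoint supports
still have disjoint supports. Aggregation and mapping also keep gates and send
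zero to zero. Hence one argument serves all three operators.

Our contribution is a complete proof along these lines. We define copies of
gates (Section~\ref{sec:copies}). We obtain aggregation and mapping by
relabelling inputs, and both kinds of product by one recursion
(Section~\ref{sec:ops}). The eleven entries then follow from a lemma that
mentions no operator (Section~\ref{sec:comp}). The proof consists of
Section~\ref{sec:main} and Appendix~\ref{app:proofs}, and uses no outside
result. It also shows that products need less compatibility than is assumed in
\cite{atlas}, which matters for weighted circuits (Section~\ref{sec:cases}).

\section{Preliminaries}\label{sec:prelim}

We use the definitions of \cite{atlas}.

\paragraph{Notation and Semirings}
Bold capitals are sets of variables with finite domains, and bold lowercase
letters are assignments. All semirings $(S,\oplus,\otimes,0,1)$ are commutative.
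Zero divisors and additive inverses are allowed.

\paragraph{Algebraic Circuits}
A circuit is a rooted DAG of \emph{inputs} and \emph{gates}. An input $\alpha$
carries an arbitrary $S$-valued function $p_\alpha$ of a possibly empty set
$\vars(\alpha)$ of variables, its \emph{scope}. A gate $\alpha$ is a sum or a
binary product of its children $\alpha_1,\dots,\alpha_k$. Its scope is the union
of theirs, and $p_\alpha$ is the $\oplus$ or $\otimes$ of their functions. A
circuit is \emph{over} the scope of its root and computes the function of its
root. Its size $|C|$ is its number of edges, read as at least $1$ in bounds.

All circuits given to us are \emph{smooth} (the children of a sum have equal
scopes) and \emph{decomposable} (the children of a product have disjoint scopes).

The \emph{$\X$-scope} of a node is $\vars_\X(\alpha)=\vars(\alpha)\cap\X$. Its
\emph{$\X$-support} $\supp_\X(\alpha)$ is the set of assignments $\bm x$ to
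$\vars_\X(\alpha)$ with $p_\alpha(\bm x,\cdot)\not\equiv0$. The
\emph{$\X$-split} of a product is the pair
$(\vars_\X(\alpha_1),\vars_\X(\alpha_2))$. The nodes of $C$ with nonempty
$\X$-scope induce a DAG $C[\X]$. Isomorphisms between such DAGs preserve node
types and edges with their multiplicities.

\begin{definition}[Circuit Properties]
Let $\X$ be a set of variables common to the circuits concerned.
\begin{itemize}
\item $C$ is \emph{$\X$-deterministic} if the children of each sum in $C[\X]$
have pairwise disjoint $\X$-supports.
\item $C,C'$ are \emph{$\X$-compatible} if a product of $C$ and a product of
$C'$ with equal $\X$-scopes always have equal $\X$-splits.
\item $C,C'$ are \emph{$\X$-support-compatible} if some isomorphism
$\iota:C[\X]\to C'[\X]$ preserves $\X$-scopes and satisfies
$\supp_\X(\alpha_i)\cap\supp_\X(\iota\alpha_j)=\emptyset$ for all sums
$\alpha\in C[\X]$ and all $i\ne j$.
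\end{itemize}
When the prefix is omitted, $\X$ is the set of all common variables.
\end{definition}

\paragraph{Operators}
\emph{Aggregation} over $\W$ sends $f$ to $\bigoplus_{\bm w}f(\cdot,\bm w)$. The
\emph{product} of $f(\V)$ and $g(\V')$ is the function $f\otimes g$ of
$\V\cup\V'$. An \emph{elementwise mapping} sends $f$ to $\tau\circ f$, where
$\tau$ maps one semiring to another and $\tau(0)=0$.

\begin{definition}[Distributing Mapping]\label{def:map}
The mapping $\tau$ \emph{distributes over} $C$ if both of the following hold.
\begin{enumerate}
\item[(i)] $\tau$ preserves $\oplus$, or $C$ is deterministic.
\item[(ii)] $\tau$ preserves $\otimes$, or else $\tau(1)=1$ and, under each
assignment, every product of $C$ has a child with value $0$ or $1$.
\end{enumerate}
\end{definition}

\paragraph{Cost Model}
As in the algorithms of \cite{atlas}, operations on semiring elements and scopes
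take one step. So does aggregating an input, mapping an input, or multiplying
two inputs. Before applying an operator, we evaluate all nodes of empty scope and
turn them into inputs. This takes linear time and preserves all the conditions
above.

One situation is left unspecified in \cite{atlas}: a multivariate input may have
to be multiplied by a product node that divides the input's variables between
its two children. Since inputs may carry any function, we record the result as
an input too. This never happens with univariate inputs or with
support-compatible operands. Appendix~\ref{app:statement} shows that some such
convention is needed unless $\mathrm P=\mathrm{NP}$.

\section{Copying Gates: A Unifying Argument}\label{sec:main}

We first describe the relation between operands and output, then state that
every operator achieves it, and finally read off the table. The two
constructions are given and verified in Appendix~\ref{app:proofs}.

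\subsection{Copies and Replicas}\label{sec:copies}

For nodes $\gamma$ and $\alpha$, possibly over different semirings, write
\[
 \gamma\preceq_\X\alpha\quad\text{if}\quad
 \vars_\X(\gamma)=\vars_\X(\alpha)\ \text{ and }\
 \supp_\X(\gamma)\subseteq\supp_\X(\alpha).
\]

\begin{definition}[$\X$-Copy, $\X$-Replica]
A gate $\gamma$ is an \emph{$\X$-copy} of a gate $\alpha$ of the same type and
arity if $\gamma_i\preceq_\X\alpha_i$ for all $i$. A circuit $D$ is an
\emph{$\X$-replica} of $C$ if some isomorphism $h:C[\X]\to D[\X]$ satisfies
$h\alpha\preceq_\X\alpha$ for all $\alpha$ and sends each gate to an $\X$-copy
of it.
\end{definition}

\subsection{Tractability of the Basic Operators}\label{sec:ops}

For the two unary operators, we keep the graph and apply the operator to the
inputs.

\begin{theorem}[Tractable Aggregation and Mapping]\label{thm:unary}
Let $C$ be over $\V$. Consider aggregation over $\W\subseteq\V$, or a mapping
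that distributes over $C$, in which case put $\W=\emptyset$. A smooth and
decomposable circuit $D$ for the result can be built in time $O(|C|)$. It is an
$\X$-replica of $C$ for every $\X\subseteq\V\setminus\W$.
\end{theorem}

For products, we descend through both operands. We take a step in both when
their gates match, and a step in just one otherwise.

\begin{theorem}[Tractable Product]\label{thm:prod}
Let $C,C'$ be over $\V,\V'$ and the same semiring. In each case below, one can
build a smooth and decomposable circuit $D$ for their product that has the
stated property for every $\X\subseteq\V\cap\V'$.
\begin{enumerate}
\item[(a)] If $C,C'$ are compatible, the time is $O(|C||C'|)$, and each gate of
$D[\X]$ is an $\X$-copy of a gate of $C$ or $C'$.
\item[(b)] If $C,C'$ are support-compatible by a given isomorphism $\iota$, the
time is $O(\max(|C|,|C'|))$, and $D$ is an $\X$-replica of $C$.
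\end{enumerate}
\end{theorem}

\subsection{Tractable Composition of Operators}\label{sec:comp}

Each of the three properties asks only that certain scopes be equal and certain
supports be disjoint. Such requirements pass downward along $\preceq_\X$.

\begin{lemma}[Inheritance]\label{lem:inherit}
Let $D,E$ be smooth and decomposable, and let $\X$ be a set of variables of $D$.
\begin{enumerate}
\item[(a)] Suppose that each gate of $D[\X]$ is an $\X$-copy of a gate in some
circuit of a family $\mathcal C$. If all circuits in $\mathcal C$ are
$\X$-deterministic, so is $D$. If all are $\X$-compatible with $E$, so is $D$.
\item[(b)] If $D$ is an $\X$-replica of $C$, and $C$ is $\X$-support-compatible
with $E$, then so is $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Gates outside $D[\X]$ cannot violate either property. Let $\gamma\in D[\X]$
be a copy of $\alpha$. They have the same $\X$-scope because their children do.
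If they are sums, disjointness of the sets $\supp_\X(\alpha_i)$ passes to their
subsets $\supp_\X(\gamma_i)$. If they are products, they have the same
$\X$-split, so $\gamma$ agrees with a product of $E$ whenever $\alpha$ does.

(b) Let $\iota:C[\X]\to E[\X]$ be a witness for $C$. Then $\iota h^{-1}$ is a
witness for $D$. Indeed, it preserves $\X$-scopes, a sum $h\alpha$ has the
children $h\alpha_i$, and for $i\neq j$,
\[
 \supp_\X(h\alpha_i)\cap\supp_\X(\iota\alpha_j)\subseteq
 \supp_\X(\alpha_i)\cap\supp_\X(\iota\alpha_j)=\emptyset.\qedhere
\]
\end{proof}

\begin{table}[t]
\centering\small
\caption{The atlas of \cite[Table 1]{atlas}, for smooth and decomposable
operands. Det, Cmp and SCmp stand for determinism, compatibility and support
compatibility. The dash means that nothing is claimed.}
\label{tbl:atlas}
\medskip
\begin{tabular}{llcccl}
\toprule
& & \multicolumn{3}{c}{Preserved properties} & \\
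\cmidrule(lr){3-5}
Operator & Condition & $\X$-Det & $\X$-Cmp with $E$ & $\X$-SCmp with $E$ & Cost\\
\midrule
Aggregation & none & \checkmark & \checkmark & \checkmark & $O(|C|)$\\
Product & Cmp & \checkmark & \checkmark & -- & $O(|C||C'|)$\\
Product & SCmp, $\iota$ given & \checkmark & \checkmark & \checkmark
 & $O(\max(|C|,|C'|))$\\
Mapping & $\tau$ distributes & \checkmark & \checkmark & \checkmark & $O(|C|)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}[Composability Conditions; Theorem 5 of \cite{atlas}]
\label{thm:main}
Under the condition in any row of Table~\ref{tbl:atlas}, a smooth and
decomposable circuit $D$ for the result can be built within the listed time and
space. Let $E$ be any other circuit, and let $\X$ be any set of variables common
to the operands, disjoint from $\W$ in the case of aggregation over $\W$. If all
operands have a property marked in that row, then $D$ has it too.
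\end{theorem}

\begin{proof}
Theorems~\ref{thm:unary} and~\ref{thm:prod} give $D$ and the bounds.
Lemma~\ref{lem:inherit}(a) applies in every row. In all rows but the second, $D$
is an $\X$-replica of $C$, so Lemma~\ref{lem:inherit}(b) applies as well.
\end{proof}

\section{Case Studies}\label{sec:cases}

We give two uses of the argument. Neither is needed for Theorem~\ref{thm:main}.

\subsection{Weighted Circuits}

An edge weight $w$ is encoded in \cite{atlas} as a product with a constant. This
can destroy compatibility. The circuit $w\times(l(A)\times l'(B))$ is not
compatible with itself, because it splits $\{A,B\}$ both as
$(\emptyset,\{A,B\})$ and as $(\{A\},\{B\})$. Our proof of
Theorem~\ref{thm:prod}(a) invokes compatibility only for products in which
\emph{both} children contain common variables. The $O(|C||C'|)$ bound therefore
holds under this weaker hypothesis, which ignores weights and factors over
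variables of only one operand.

\subsection{Causal Inference}

A replica of a replica is a replica. Moreover, an $\X$-deterministic circuit is
$\X$-support-compatible with itself through the identity. Two applications of
Lemma~\ref{lem:inherit}(b) then show that any two of its $\X$-replicas are
$\X$-support-compatible.

This recovers the linear-time backdoor adjustment
$\sum_{\bm z}p(\bm z)p(\bm y\mid\bm x,\bm z)$ of \cite{atlas}. Let $C$ compute
$p(\X,\Y,\Z)$ and be both $\Z$- and $(\X\cup\Z)$-deterministic. Aggregating $\Y$
leaves a deterministic circuit, to which we apply $a\mapsto1/a$ (with
$0\mapsto0$). The result is an $(\X\cup\Z)$-replica of $C$, so $C$ can be
multiplied by it in linear time. Now $p(\Y\mid\X,\Z)$ and $p(\Z)$ are both
computed by $\Z$-replicas of $C$. We multiply these in linear time and aggregate
$\Z$.

\section{Related Work}

Cataloguing tractable operations on circuits goes back to Darwiche and Marquis
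\cite{kcmap} in the Boolean case. Vergari et al.\ \cite{vergari} and Wang and
Kwiatkowska \cite{mdvtree} treat compositions on probabilistic circuits, the
latter with rules for $\X$-determinism. Theorem~\ref{thm:main} and its
hypotheses are due to \cite{atlas}, who credit Vergari with an early form of
support compatibility.

The algebra in our constructions is standard. Linear-time aggregation over
semirings appears in \cite{amc,sumproduct}, and mapping by relabelling inputs in
\cite{vergari,atlas}. Multiplying by recursion on pairs of nodes descends from
Bryant \cite{bryant} through \cite{structured,shen,vergari}. The proof in
\cite{atlas} already observes, operator by operator, that supports shrink. Its
product algorithm also expands a single sum when the other node is not a sum.
Copies are similar in spirit to simulations between programs \cite{milner}. What
we add is a product recursion that covers both compatibility notions and builds
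its gates over common variables only as copies, and the resulting reduction of
every preservation claim to Lemma~\ref{lem:inherit}.

\section{Conclusion}

The atlas for algebraic circuits holds because its operators can be implemented
by copying gates, and because they send zero to zero. Since
Lemma~\ref{lem:inherit} does not depend on the operator, any further operator
implemented in this way obtains the corresponding entries of the table with no
new argument. Like \cite{atlas}, we have dealt only with sufficient conditions
for tractability.

\appendix

\section{Algorithms and Proofs}\label{app:proofs}

\subsection{Tractable Aggregation and Mapping}

\begin{proof}[Proof of Theorem~\ref{thm:unary}]
Let $T_\alpha$ be the aggregate of $p_\alpha$ over $\vars_\W(\alpha)$, or
$\tau\circ p_\alpha$ in the case of a mapping. At each gate, $T_\alpha$ is the
sum or product of the $T_{\alpha_i}$, according to the type of the gate:
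\begin{itemize}
\item \emph{Aggregation.} At a sum, all children have the same $\W$-scope, and
we exchange the two summations. At a product, the children have disjoint scopes,
and distributivity factors the summation.
\item \emph{Mapping.} This is immediate if $\tau$ preserves the gate's
operation. Otherwise fix an assignment and use Definition~\ref{def:map}. At a
sum, at most one term is nonzero, and $\tau(0)=0$. At a product, some factor $c$
is $0$ or $1$ and is sent to $0$ or $1$ respectively, so
$\tau(c\otimes b)=\tau(c)\otimes\tau(b)$.
\end{itemize}
Obtain $D$ from $C$, in linear time, by relabelling each input $\alpha$ with
$T_\alpha$. By induction, the node $h\alpha$ in the position of $\alpha$ computes
$T_\alpha$ and has scope $\vars(\alpha)\setminus\W$. So $D$ is correct, smooth
and decomposable. For $\X\subseteq\V\setminus\W$, if
$p_\alpha(\bm x,\cdot)\equiv0$ then $T_\alpha(\bm x,\cdot)\equiv0$. Thus
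$h\alpha\preceq_\X\alpha$ at every node, and $D$ is an $\X$-replica of $C$.
\end{proof}

\subsection{Tractable Product}

Put $\U=\V\cap\V'$. A node is \emph{shared} if its scope meets $\U$, and
\emph{private} otherwise. A \emph{fork} is a product with two shared children.
Shared gates $\alpha\in C$ and $\beta\in C'$ are \emph{matched}
\begin{itemize}
\item in case (a), if they are products with the same $\U$-split;
\item in case (b), if $\beta=\iota\alpha$. We then number the children of
$\beta$ so that $\beta_i=\iota\alpha_i$ for shared $\alpha_i$. Any remaining
child is private on both sides.
\end{itemize}

\paragraph{Algorithm}
For $\alpha\in C$ and $\beta\in C'$ with equal $\U$-scopes, define the node
$\alpha*\beta$ by the first rule that applies, caching the results for shared
pairs. The output $D$ is obtained from the two roots.
\begin{enumerate}
\item If $\alpha,\beta$ are private, return the product node $\alpha\times\beta$.
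\item If they are matched, return a gate of their type with children
$\alpha_i*\beta_i$.
\item If $\alpha$ is a gate other than a fork, return a duplicate of $\alpha$
with each shared child $\alpha_i$ replaced by $\alpha_i*\beta$. Failing that, if
$\beta$ is such a gate, do the same with the roles exchanged.
\item Otherwise return an input carrying $p_\alpha\otimes p_\beta$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:prod}]
Recursive calls again have equal $\U$-scopes. In rule~2 this holds by matching.
In rule~3 it holds because a shared child of a gate other than a fork has the
$\U$-scope of its parent. In case (a), compatibility says that two forks with
equal $\U$-scopes are matched, so rule~4 multiplies an input by an input or a
fork, as the cost model permits. In case (b), $\iota$ sends root to root, so the
shared pairs reached are exactly the pairs $(\alpha,\iota\alpha)$. Here rule~3
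is never used, and rule~4 sees two inputs.

\emph{Correctness.} By induction, $\alpha*\beta$ has scope
$\vars(\alpha)\cup\vars(\beta)$ and computes $p_\alpha\otimes p_\beta$. Each
step is an instance of the semiring laws, except that rule~2 at two sums omits
the terms $p_{\alpha_i}\otimes p_{\beta_j}$ with $i\neq j$. These vanish by
support compatibility.

All children of a new sum have scope $\vars(\alpha)\cup\vars(\beta)$, so $D$ is
smooth. Since $\alpha$ and $\beta$ have equal $\U$-scopes,
\begin{equation}\label{eq:trace}
 \vars(\alpha*\beta)\cap\V=\vars(\alpha),\qquad
 \vars(\alpha*\beta)\cap\V'=\vars(\beta).
\end{equation}
Hence a variable of $\V$ in both children of a new product would lie in both
children of a product of $C$, and likewise for $\V'$ and $C'$. So $D$ is
decomposable.

\emph{Copies.} Let $\X\subseteq\U$. A product vanishes wherever one factor does,
so \eqref{eq:trace} gives
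\[
 \alpha*\beta\preceq_\X\alpha\qquad\text{and}\qquad\alpha*\beta\preceq_\X\beta .
\]
Thus rule~2 returns an $\X$-copy of $\alpha$, and rule~3 returns an $\X$-copy of
the gate it duplicates. All other gates of $D$ are private and lie outside
$D[\X]$. In case (b), the map $\alpha\mapsto\alpha*\iota\alpha$ is an isomorphism
$C[\U]\to D[\U]$ by rule~2. It preserves $\X$-scopes, and its restriction to
$C[\X]$ makes $D$ an $\X$-replica of $C$.

\emph{Cost.} Marking the shared nodes and storing the private ones costs
$O(|C|+|C'|)$. A shared pair whose nodes have $k$ and $k'$ children costs
$O(1+k+k')$, including any call it makes to rule~1. Summing over all pairs gives
$O(|C||C'|)$. Summing over the pairs $(\alpha,\iota\alpha)$ gives $O(|C|+|C'|)$.
\end{proof}

\section{Remarks on the Statement}\label{app:statement}

These remarks concern how the statements of \cite{atlas} are to be read. The
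proof does not use them.

\paragraph{Multivariate Inputs}
The ability to multiply inputs by inputs does not suffice for arbitrary
compatible circuits. Work over $(\mathbb N\cup\{\infty\},\min,+)$. Call a
function of binary variables \emph{affine} if it is constant on the solutions of
a linear system over $\mathbb F_2$ and is $\infty$ elsewhere. Products and
aggregates of affine functions are affine, and Gaussian elimination finds them.
Let $C$ be a single affine input with value $0$ on the solutions of
$A\bm x=\bm b$. Let $C'$ compute the Hamming weight of $\bm x$, as a product of
sums of univariate affine inputs. The two circuits are compatible because $C$
has no product node.

Suppose that a smooth and decomposable circuit with affine inputs for their
product could be built in polynomial time. Aggregating it would give the least
weight of a solution of $A\bm x=\bm b$. Deciding whether that weight is at most
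a given integer is NP-complete \cite{bmt}. So one must either exclude the
meeting of an input with a fork or admit its result as an input. Our proof
covers both readings.

\paragraph{Compatibility with the Factors}
Theorems 2 and 3 of \cite{atlas} add that the product is (support-)compatible
with its factors. This is not an entry of the table, and it should be read over
$\U$. Indeed, let $C'$ be the constant $1$, and let $C$ split a set $\V$ of three
variables in two different ways. Then no circuit over $\V$ with univariate inputs
is $\V$-compatible with $C$.

Over $\U$, the same copying argument applies. In case (b), both
$\alpha\mapsto\alpha*\iota\alpha$ and $\iota\alpha\mapsto\alpha*\iota\alpha$ are
isomorphisms that decrease $\preceq_\U$, which is all that the proof of
Lemma~\ref{lem:inherit}(b) uses. In case (a), suppose that the same nonempty
$\U$-scopes occur at products of $C$ and of $C'$. This holds whenever
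Algorithm~2 of \cite{atlas} is defined, since it pairs every shared product with
a product. Then all products of $C$ and $C'$ with a given $\U$-scope have the
same $\U$-split, and so do their copies in $D$.

\end{document}
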